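# Estimating the coefficient of tail dependence from block maxima: optimal rates and an efficiency bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Under asymptotic independence, the limit law of componentwise maxima carries no information on the coefficient of tail dependence $\eta$. We show that $\eta$ can nevertheless be estimated from the ranks of $n$ pairs of maxima, each taken over a known number $r$ of independent observations. If the joint tail function $q$ is regularly varying and $r\to\infty$, the condition $n\{rq(1/r)\}^2\to\infty$ suffices for consistency, and in general it cannot be weakened. For $\eta<1$ and under a second order condition, our estimators are asymptotically normal, and their bias can be removed when the second order parameter is known. For long blocks, when this condition holds at the level $1/r$ and the limiting angular density is square integrable, we find a closed-form efficiency bound for all estimators based on the maxima. Our estimators come arbitrarily close to it. We also determine the minimax rate over Hall-type classes, whenever it is faster than $1/\log r$. It has three regimes. For finitely dependent series with $\eta>1/2$, a variant that does not use $r$ is consistent under first order conditions.

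**Keywords:** asymptotic independence, bias-correction, block maxima, coefficient of tail dependence, minimax rate, semiparametric efficiency.

**Running title:** Tail dependence from block maxima

## 1 Introduction

Extreme value statistics works either with exceedances over a high threshold or with maxima over blocks. For the extreme value index and for extreme value copulas, both approaches are well developed; see Bücher & Zhou (2021). For asymptotically independent extremes, nonparametric inference has relied on exceedances.

Consider $nr$ independent copies of a random vector $(X,Y)$ with continuous margins $F_X$ and $F_Y$, divided into $n$ blocks of size $r=r_n$. Only the componentwise maxima $(M_{X,i},M_{Y,i})$, $i=1,\dots,n$, are recorded, and we are not told whether the two maxima of a block occurred together. Put $U=1-F_X(X)$, $V=1-F_Y(Y)$ and
$$Q(u,v):=\mathbb P(U\le u,V\le v),\qquad q(t):=Q(t,t).$$
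In the model of Ledford & Tawn (1996, 1997), $q$ is regularly varying at zero with index $\alpha=1/\eta\ge1$. We call $\alpha$ the tail order, and state most results for $\alpha$. If $\eta<1$, the copula of the maxima tends to the independence copula as $r\to\infty$, whatever the value of $\eta$.

For this reason $\eta$ is usually estimated from the joint exceedances of the original observations, as in Peng (1999), Draisma *et al.* (2004) and Lalancette *et al.* (2021). Bias corrections were given by Beirlant *et al.* (2011), Goegebeur & Guillou (2013) and Israelsson *et al.* (2021). Goegebeur & Guillou, whose paper is our starting point, allow for unknown margins and find the asymptotically unbiased member of smallest variance in a class of kernel estimators.

Several authors have brought maxima into this setting. Ramos & Ledford (2011) obtained a limit law for the maxima of those observations that are large in both components, and Guillou *et al.* (2014, 2018) built madogram estimators on it. Selecting those observations requires the original pairs. Huser *et al.* (2021) fit parametric asymptotically independent models to ordinary maxima. In the nonparametric theory of Bücher & Segers (2014) and Bücher *et al.* (2019), the target is the limiting copula, and the distance from that limit is a bias. We know of no nonparametric estimator of $\eta$ based on ordinary maxima of growing blocks, and of no lower bound for this problem.

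In this paper the vanishing distance from independence is treated as the signal. Section 2 introduces a class of rank-based estimators, gives the number of blocks needed for consistency, and establishes asymptotic normality under a second order condition. Section 3 contains the two optimality results: an efficiency bound for long blocks and square integrable angular densities, and the minimax rate over Hall-type classes. Both lower bounds apply to all estimators based on the maxima, even with known margins. Section 4 treats examples and finitely dependent series. All proofs are in the appendix.

## 2 A block maxima estimator for $\eta$

Let $(U_i^*,V_i^*)$ be the componentwise minimum of $(U,V)$ over block $i$. Its margins have distribution function $\pi(u):=1-(1-u)^r$, and
$$H(u,v):=\mathbb P(U_i^*>u,V_i^*>v)=\{1-u-v+Q(u,v)\}^r. \tag{1}$$
Let $R_i$ and $R_i'$ be the ranks of $M_{X,i}$ and $M_{Y,i}$, counted from the largest. Inverting (1) suggests
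$$\hat H(u,v):=\frac1n\sum_{i=1}^n\mathbf 1\{R_i>n\pi(u),\,R_i'>n\pi(v)\},\qquad \hat Q(u,v):=u+v-1+\hat H(u,v)^{1/r}.$$

For $z=(x,y)\in(0,\infty)^2$ write $\rho=x+y$ and $w=x/\rho$. A *ray* is a set on which $w$ is constant. Given finitely many distinct points $z_j$, weights $K_j$ and a level $t=t_n$, define
$$\hat\alpha_t(K):=\sum_jK_j\log\hat Q(tz_j),\qquad \hat\eta_t(K):=1/\hat\alpha_t(K), \tag{2}$$
with the value 1 when an expression is undefined.

**Condition $\mathcal K$:** *The weights sum to zero on each ray, and $\sum_jK_j\log\rho_j=1$.*

The simplest example, denoted by $K^\circ$, puts the weights $1/\log2$ and $-1/\log2$ at $(1,1)$ and $(1/2,1/2)$. For $r=1$ it is essentially the estimator of Peng (1999).

The accuracy of (2) is governed by
$$m:=\frac{nr\,q(t)^2}{q(t)+(r-1)t^2}. \tag{3}$$
For $r=1$ this is the expected number of joint exceedances. The term $(r-1)t^2$ accounts for blocks in which the two components are large at different times. If $t=1/r$ and $r\to\infty$, then $m$ is of order $n\{rq(1/r)\}^2$.

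**Proposition 1** *(a) Let $q$ be regularly varying with index $\alpha\ge1$. If $t\to0$, $rt$ is bounded and $m\to\infty$, then $\hat\alpha_t(K^\circ)\xrightarrow{\mathbb P}\alpha$. In particular, this holds with $t=1/r$ if $r\to\infty$ and $n\{rq(1/r)\}^2\to\infty$.*

*(b) Let $1<\alpha<\alpha'$. There are two copulas, with $q(t)$ proportional to $t^\alpha$ and to $t^{\alpha'}$ on $(0,1/4]$, with the following property. If $nr^{2-2\alpha}$ is bounded, no estimator based on the maxima is consistent under both, even if the margins are known.*

For the limit distribution we need a second order condition. We let the copula depend on $n$, so that the results cover the local alternatives used in Section 3.

**Condition $\mathcal{SO}$:** *The copula $Q=Q_n$ has tail order $\alpha_n\to\alpha\in(1,\infty)$. Moreover $t\to0$, $q(t)/t\to0$ and $m\to\infty$. There are $\tau>0$, a function $b$, and functions $a_n$ with a finite pointwise limit, such that*
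$$\log\frac{Q(tz)}{q(t)}=a_n(w)+\alpha_n\log\rho+\frac{b(w)\rho^\tau+o(1)}{\sqrt m} \tag{4}$$
*for every $w\in(0,1)$, uniformly for $\rho$ in compact subsets of $(0,\infty)$.*

It follows that $Q(tz)/q(t)\to c(z)$, where $c$ is positive, monotone and homogeneous of order $\alpha$. Hence $c$ is continuous on $(0,\infty)^2$, and $c(1,1)=1$.

For a fixed copula with $\eta<1$, the condition of Draisma *et al.* (2004), as used by Goegebeur & Guillou (2013), gives
$$Q(tz)/q(t)=c(z)+q_1(t)\{c_1(z)+o(1)\}$$
locally uniformly, with $q_1(at)/q_1(t)\to a^\tau$ and $c_1(a,a)=a^\alpha(a^\tau-1)/\tau$. Expanding both factors of $\{Q(atz)/q(at)\}\{q(at)/q(t)\}$ shows that $c_1/c+1/\tau$ is homogeneous of order $\tau$. So $\mathcal{SO}$ holds whenever $t\to0$, $m\to\infty$ and $\sqrt m\,q_1(t)$ has a finite limit.

**Theorem 1** *Assume Conditions $\mathcal K$ and $\mathcal{SO}$. Suppose that $rt\to\theta\in[0,\infty)$ and $q(t)/\{q(t)+(r-1)t^2\}\to p$. Then*
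$$\sqrt m\,\{\hat\alpha_t(K)-\alpha_n\}\xrightarrow d\mathcal N(\mathcal{AB}(K),\mathcal{AV}(K)),$$
*where, with $\wedge$ denoting the componentwise minimum,*
$$\mathcal{AB}(K):=\sum_jK_jb(w_j)\rho_j^\tau,\qquad \mathcal{AV}(K):=\sum_{j,k}K_jK_k\Sigma_{jk},\qquad \Sigma_{jk}:=\frac{\Omega(z_j\wedge z_k)}{c(z_j)c(z_k)},$$
$$\Omega(x,y):=p\,c(x,y)+(1-p)\frac{(e^{\theta x}-1)(e^{\theta y}-1)}{\theta^2}.$$
*The last fraction is read as $xy$ if $\theta=0$. The conclusion also holds for random weights on the same points that satisfy Condition $\mathcal K$ and converge in probability to $K$.*

For $\hat\eta_t(K)$, the bias is multiplied by $-\eta^2$ and the variance by $\eta^4$.

The variance can be estimated without knowing $p$ or $\theta$. Put
$$\hat\Omega(z):=r\hat Q(tz)+(1-1/r)(e^{rtx}-1)(e^{rty}-1),\qquad \hat\Sigma_{jk}:=\frac{\hat\Omega(z_j\wedge z_k)}{nr^2\hat Q(tz_j)\hat Q(tz_k)}.$$
The proof of Theorem 1 gives $\hat Q(tz)/q(t)\xrightarrow{\mathbb P}c(z)$ for every $z$, and hence $m\hat\Sigma\xrightarrow{\mathbb P}\Sigma$.

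## 3 Bias correction and optimality

### 3.1 Minimum variance and the efficiency bound

The bias in Theorem 1 vanishes for every function $b$ under the following condition, whose use requires the value of $\tau$.

**Condition $\mathcal K_\tau$:** *Condition $\mathcal K$ holds, and the numbers $K_j\rho_j^\tau$ sum to zero on each ray.*

In this subsection $r\to\infty$ and $t=1/r$, which is the level at which typical block maxima lie. Then $\theta=1$, $p=0$ and $m\sim n\{rq(1/r)\}^2$.

We say that $c$ has *angular density* $h$ if $c(z)$ is the integral of $\rho^{\alpha-2}h(w)$ over $(0,x]\times(0,y]$. With $\kappa:=2\alpha-2$ and $\psi:=\Gamma'/\Gamma$, define
$$I:=\Gamma(\kappa)\,\psi'(\kappa)\int_0^1h^2,$$
$$I_\tau:=\Gamma(\kappa)\left[\psi'(\kappa)-\frac{\{\psi(\kappa+\tau)-\psi(\kappa)\}^2}{\Gamma(\kappa)\Gamma(\kappa+2\tau)/\Gamma(\kappa+\tau)^2-1}\right]\int_0^1h^2. \tag{5}$$
Set $I=I_\tau=\infty$ if $c$ has no square integrable angular density. For $J\ge2$, let $Z_J$ be the grid of points for which $w\in(0,1)$ and $\rho\in(0,J]$ are both multiples of $2^{-J}$.

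**Theorem 2** *Assume $\mathcal{SO}$ with $t=1/r$. The infimum of $\mathcal{AV}(K)$ over all points and weights satisfying $\mathcal K_\tau$ is $1/I_\tau$, and the minimum over weights on $Z_J$ decreases to this value as $J\to\infty$. The same holds with $\mathcal K$ and $I$ in place of $\mathcal K_\tau$ and $I_\tau$.*

Let $\hat K$ minimize $K^\top\hat\Sigma K$ over the weights on $Z_J$ that satisfy $\mathcal K_\tau$. Then $\hat\alpha_{1/r}(\hat K)$ is the common coefficient of $\log\rho$ in a generalized least squares regression of $\log\hat Q(z_j/r)$, in which each ray has its own intercept and its own coefficient of $\rho^\tau$. Since $\Sigma$ is positive definite, $\hat K$ converges in probability to the optimal weights on $Z_J$. Theorems 1 and 2 therefore give the following.

**Corollary 1** *Assume $\mathcal{SO}$ with $t=1/r$. For each fixed $J$,*
$$\sqrt m\,\{\hat\eta_{1/r}(\hat K)-1/\alpha_n\}\xrightarrow d\mathcal N(0,\sigma_J^2),\qquad \frac{\hat\alpha_{1/r}(\hat K)-\alpha_n}{(\hat K^\top\hat\Sigma\hat K)^{1/2}}\xrightarrow d\mathcal N(0,1),$$
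*and $\sigma_J^2\downarrow\eta^4/I_\tau$ as $J\to\infty$.*

The next theorem shows that no other use of the maxima does better, in the local asymptotic minimax sense.

**Theorem 3** *Let $\alpha>1$ and $\tau>0$, and let $c$ have a square integrable angular density $h\ge0$, with $c(1,1)=1$. Let $r\to\infty$ and let $\chi=\chi_n>0$ satisfy $\chi\to0$ and $n\chi^2\to\infty$. Then there are copulas $Q_{n,\zeta}$, defined for each $\zeta\in\mathbb R$ and all large $n$, with the following properties.*

*(i) Each sequence $(Q_{n,\zeta})_n$ satisfies $\mathcal{SO}$ with $t=1/r$ and the given $c$ and $\tau$. It has $rq(1/r)\sim\chi$, hence $m\sim n\chi^2$, and its tail order is $\alpha_{n,\zeta}=\alpha+\zeta/(\sqrt n\chi)$.*

*(ii) For all estimators $\tilde\alpha_n$ based on the maxima, even with known margins, and all $x>0$,*
$$\sup_{\mathcal Z}\,\liminf_{n\to\infty}\,\max_{\zeta\in\mathcal Z}\,\mathbb P_{n,\zeta}\left(\sqrt n\chi\,|\tilde\alpha_n-\alpha_{n,\zeta}|>x\right)\ge2\Phi(-x\sqrt{I_\tau}).$$
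*Here $\mathcal Z$ ranges over the finite subsets of $\mathbb R$, and $\Phi$ is the standard normal distribution function.*

*There is also such a family with $b=0$ in (4), for which (ii) holds with $I$ in place of $I_\tau$. If $h$ is bounded and $\chi=ar^{1-\alpha}$ with $a$ small enough, $Q_{n,0}$ can be taken to be a fixed copula, equal to $ac$ on $(0,1/4]^2$.*

In this regime, then, ignorance of the margins costs nothing, while protection against the second order term multiplies the variance by $I/I_\tau$.

### 3.2 Optimal rates of convergence

We now allow any block size $r\ge2$, bounded or not. For $\alpha_0>1$ and $\tau,A,B>0$, let $\mathcal P$ be the class of copulas such that, for some $\alpha\in[1,\alpha_0]$ and $a\ge A$,
$$\left|\frac{q(t)}{at^\alpha}-1\right|\le Bt^\tau,\qquad0<t\le1/4.$$
This is a class of the type studied by Hall & Welsh (1984). It restricts only the diagonal of $Q$ and allows $\eta=1$. Put
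$$\varepsilon_n:=\max\left\{(nr)^{-\tau/(\alpha_0+2\tau)},\ \ n^{-\tau/(2\alpha_0-2+2\tau)},\ \ r^{\alpha_0-1}/\sqrt n\right\}. \tag{6}$$

**Theorem 4** *Let $r\ge2$.*

*(a) If $\varepsilon_n\to0$ and $t=\min(1/r,\varepsilon_n^{1/\tau})$, then*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{Q\in\mathcal P}\mathbb P\left(|\hat\alpha_t(K^\circ)-\alpha|>M\varepsilon_n\right)=0.$$

*(b) Suppose that $\varepsilon_n\log r\to0$ and $A\le A_0$, where $A_0>0$ depends only on $\alpha_0$. Then for some $c_0>0$,*
$$\liminf_{n\to\infty}\inf_{\tilde\alpha_n}\sup_{Q\in\mathcal P}\mathbb P\left(|\tilde\alpha_n-\alpha|\ge c_0\varepsilon_n\right)\ge1/3.$$
*The infimum is over all estimators based on the maxima, with known margins.*

The first term in (6) is the Hall–Welsh rate for the complete sample of size $nr$. If $r$ is of order $n^\beta$ and $\Delta:=2\alpha_0-2+2\tau$, there are three regimes.

| Block size | Minimax rate | Interpretation |
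|---|---|---|
| $0\le\beta\le(2-\alpha_0)/\Delta$ | $(nr)^{-\tau/(\alpha_0+2\tau)}$ | The maxima give the complete-sample rate. |
| $(2-\alpha_0)_+/\Delta\le\beta\le1/\Delta$ | $n^{-\tau/\Delta}$ | Only the number of blocks matters. |
| $1/\Delta\le\beta<1/(2\alpha_0-2)$ | $r^{\alpha_0-1}/\sqrt n$ | Longer blocks do harm. |

For longer blocks, Proposition 1(b) applies. The first regime is empty when $\alpha_0>2$. Thus, if values $\eta<1/2$ are allowed, even blocks of size two cost a power of the sample size.

## 4 Examples and an extension

### 4.1 Some standard copulas

The second order expansions for the first two examples are given in Goegebeur & Guillou (2013). We take $t=1/r$ throughout. For $\tau=1$, the bracket in (5) equals $\psi'(\kappa)-1/\kappa$.

• **The Frank copula, and the Farlie Gumbel Morgenstern and Ali-Mikhail-Haq copulas with non-zero parameter in $(-1,1]$**

Here $\eta=1/2$, $\tau=1$, $c(x,y)=xy$ and $h=1$. Corollary 1 applies if $n/r^2\to\infty$ and $n/r^4$ has a finite limit. We obtain $I=\pi^2/6-1$ and $I_1=\pi^2/6-3/2$.

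• **The Farlie Gumbel Morgenstern copula with parameter $-1$**

Here $\eta=1/3$, $\tau=1$, $c(x,y)=xy(x+y)/2$ and again $h=1$. Corollary 1 applies if $n/r^4\to\infty$ and $n/r^6$ has a finite limit. We obtain $I=\pi^2-49/6$ and $I_1=\pi^2-29/3$.

• **The normal copula with correlation $\varrho\in(-1,1)$**

Here $\eta=(1+\varrho)/2$ and the second order term is logarithmic (Ledford & Tawn, 1997). Proposition 1(a) needs no second order condition. It gives consistency if $r\to\infty$ and $n\ge r^{\beta'}$ for some $\beta'>2(1-\varrho)/(1+\varrho)$. For $\varrho>1/3$, the number of blocks may therefore be of smaller order than their length.

### 4.2 Serial dependence and unknown block size

Identity (1) requires independence within blocks. When $\eta>1/2$, consistency can be obtained without it. Define
$$\hat\Lambda(z):=x+y+\log\left[\frac1n\sum_{i=1}^n\mathbf 1\{R_i>n(1-e^{-x}),\,R_i'>n(1-e^{-y})\}\right],$$
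with ties broken arbitrarily. This statistic does not involve $r$.

Suppose that the blocks are consecutive stretches of a strictly stationary $l$-dependent sequence with continuous margins, where $l\ge1$ is fixed. Put
$$Q^{(j)}(u,v):=\mathbb P\Big(\min_{i\le j}U_i\le u,\ \min_{i\le j}V_i\le v\Big),\qquad q^*(t):=Q^{(l+1)}(t,t).$$

**Proposition 2** *Assume Condition $\mathcal K$, and that, as $t\downarrow0$,*

*(i) $q^*$ is regularly varying with index $\alpha\in[1,2)$;*

*(ii) $Q^{(j)}(tz)/q^*(t)$ converges for $j=l,l+1$ and every $z\in(0,\infty)^2$;*

*(iii) $t^{-1}\mathbb P(U_{l+1}\le t<\min_{i\le l}U_i)\to\theta_X>0$, and the same holds for $V$ with a limit $\theta_Y>0$.*

*If $r\to\infty$ and $n\{rq^*(1/r)\}^2\to\infty$, then $\sum_jK_j\log\hat\Lambda(z_j)\xrightarrow{\mathbb P}\alpha$.*

The function $q^*(t)$ lies between $\max_{|i-j|\le l}\mathbb P(U_i\le t,V_j\le t)$ and $(l+1)^2$ times this maximum. So if the lagged pairs have coefficients of tail dependence, $1/\alpha$ is the largest of them.

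## 5 Conclusion

Block maxima retain information on $\eta$ although their limit law does not. For independent observations and a known block size, we have measured this information by a minimax rate over Hall-type classes and, in the long-block setting of Section 3.1, by an exact efficiency bound. Rank-based estimators attain the rate and approach the bound.

The results are asymptotic, and finite sample behavior has not been studied. The bias correction uses $\tau$, and the level in Theorem 4 uses $\alpha_0$ and $\tau$. Adaptive choices remain to be investigated, as does a limit distribution under serial dependence.

## Appendix: Proofs

The letter $C$ denotes constants that do not depend on $n$.

### A.1 The effect of the ranks

Put $\nu:=rq(t)+r(r-1)t^2$ and $s:=(nrt)^{-1/2}$. From (3) and $q(t)\le t$,
$$\sqrt{\frac\nu n}=\frac{rq(t)}{\sqrt m},\qquad m\le\min(n\nu,nrt),\qquad s\nu=\sqrt{\frac\nu n}\left\{\frac{q(t)}t+(r-1)t\right\}^{1/2}. \tag{7}$$
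Let $D$ be the distribution function of $(U_i^*,V_i^*)$. Let $D_n$ and $H_n$ be the empirical versions of $D$ and $H$, computed with the true margins.

**Lemma 1** *Let $Q=Q_n$ be arbitrary copulas, and suppose that $t\to0$, $rt=O(1)$ and $m\to\infty$. Fix $z$ with $Q(tz)=O(q(t))$. Suppose that $\delta_n\to0$ and that, for every $M>0$,*
$$Q((1+Ms)tz)-Q((1-Ms)tz)=O(q(t)\delta_n).$$
*Then*
$$(\hat H-H)(tz)=(D_n-D)(tz)+O_{\mathbb P}\{s\nu+rq(t)\delta_n+1/n\}, \tag{8}$$
$$(\hat Q-Q)(tz)=q(t)\,O_{\mathbb P}(m^{-1/2}+\delta_n). \tag{9}$$

*Proof.* Let $\hat u$ be the $\lfloor n\pi(tx)\rfloor$-th smallest of the $U_i^*$, and define $\hat v$ likewise. Then $\pi(\hat u)$ is a uniform order statistic. Moreover $\pi(tx)$ is of order $rt$, $nrt\to\infty$, and $\pi'$ is of order $r$ on $[0,2tx]$. Hence
$$\hat u=tx\{1+O_{\mathbb P}(s)\},\qquad\hat v=ty\{1+O_{\mathbb P}(s)\}. \tag{10}$$
We have $\hat H(tz)=H_n(\hat u,\hat v)$, so by inclusion-exclusion
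$$(\hat H-H)(tz)=D_n(\hat u,\hat v)-D(tz)+O(1/n).$$

Put $z_\pm=(1\pm Ms)z$. By (10), with probability close to one when $M$ is large,
$$|D_n(\hat u,\hat v)-D_n(tz)|\le D_n(tz_+)-D_n(tz_-).$$
The minimum of a block is one of the $r^2$ points $(U_j,V_k)$ formed within it. Of these, $r$ have distribution $Q$ and the others are uniform on the unit square. The expectation of the right-hand side is therefore at most
$$r\{Q(tz_+)-Q(tz_-)\}+r(r-1)t^2(x_+y_+-x_-y_-)=O\{rq(t)\delta_n+s\nu\}.$$
Markov's inequality gives (8).

The same union bound gives $D(tz)=O(\nu)$, so $(D_n-D)(tz)=O_{\mathbb P}(\sqrt{\nu/n})$. By (7) and (8),
$$(\hat H-H)(tz)=rq(t)\,O_{\mathbb P}(m^{-1/2}+\delta_n)=o_{\mathbb P}(1).$$
Since $H(tz)$ is bounded away from zero, the mean value theorem gives (9). $\square$

**Proof of Proposition 1(a).** For $x\in\{1/2,1\}$, the uniform convergence theorem for regularly varying functions gives
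$$q((1+\sqrt s)tx)-q((1-\sqrt s)tx)=o(q(t)).$$
So Lemma 1 applies at $z=(x,x)$ with some $\delta_n\to0$, and $\hat Q(tx,tx)/q(t)\xrightarrow{\mathbb P}x^\alpha$. $\square$

**Proof of Theorem 1.** By (4), Lemma 1 applies at every $z$ with $\delta_n=s+o(m^{-1/2})$. Put
$$G_n(z):=\sqrt{n/\nu}\,\{\log\hat H(tz)-\log H(tz)\}.$$
We show below that the finite-dimensional distributions of $G_n$ are asymptotically centered normal with covariance $\Omega(z\wedge z')$.

Granting this, the fact that $H(tz)^{1/r}\to1$ and (7) give $\sqrt m\,(\hat Q-Q)(tz)/q(t)=G_n(z)+o_{\mathbb P}(1)$. Hence
$$\log\hat Q(tz)=\log q(t)+a_n(w)+\alpha_n\log\rho+m^{-1/2}\{b(w)\rho^\tau+G_n(z)/c(z)+o_{\mathbb P}(1)\}.$$
Weights satisfying $\mathcal K$, random or not, map the first three terms exactly to $\alpha_n$. The theorem follows.

*Case $\theta=0$.* By (7), the remainder in (8) is $o_{\mathbb P}(\sqrt{\nu/n})$. Also $H(tz)\to1$ and $\nu\to0$. For $r=1$ we have $D=Q$. For $r\ge2$ and $(u,v)=tz$,
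$$\begin{aligned}D(u,v)&=\pi(u)\pi(v)+\{1-u-v+Q(u,v)\}^r-\{(1-u)(1-v)\}^r\\&=r^2uv\{1+O(rt)\}+r\{Q(u,v)-uv\}\{1+O(rt)\}.\end{aligned}$$
In both cases $D(tz)/\nu\to\Omega(z)$. As $n\nu\to\infty$, the Lindeberg theorem applied to $D_n-D$ gives the claim.

*Case $\theta>0$.* Now $r\to\infty$, $rq(t)\to0$, $p=0$ and $\nu\to\theta^2$, and $s$ is of order $n^{-1/2}$. Write
$$\Lambda(u,v):=\log\frac{H(u,v)}{H(u,0)H(0,v)}=r\log\left\{1+\frac{Q(u,v)-uv}{(1-u)(1-v)}\right\}. \tag{11}$$
Then $\Lambda(tz)\to0$. By (10) and the monotonicity of $Q$,
$$\Lambda(\hat u,\hat v)-\Lambda(tz)=O_{\mathbb P}\{rq(t)\delta_n+rt^2s\}=o_{\mathbb P}(n^{-1/2}).$$

Quadrants form a Vapnik–Chervonenkis class. Hence $\sqrt n(H_n-H)$ is asymptotically equicontinuous for the variance semimetric, uniformly in the underlying distribution (van der Vaart & Wellner, 1996, Section 2.8). We apply this at $(\hat u,\hat v)$, $(\hat u,0)$ and $(0,\hat v)$, and use $H_n(\hat u,0)=H(tx,0)+O(1/n)$ and its analogue for $\hat v$. With $e_n:=H_n/H-1$, this gives
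$$\log\hat H(tz)-\log H(tz)=e_n(tx,ty)-e_n(tx,0)-e_n(0,ty)+o_{\mathbb P}(n^{-1/2}).$$
Since $\Lambda(tz)\to0$, the right-hand side is, up to $o_{\mathbb P}(n^{-1/2})$, the centered average of the bounded variables
$$\left\{\frac{\mathbf 1(U_i^*>tx)}{H(tx,0)}-1\right\}\left\{\frac{\mathbf 1(V_i^*>ty)}{H(0,ty)}-1\right\}.$$
The pair $(rU_i^*,rV_i^*)$ converges in law to two independent standard exponential variables. So the covariance of these products at $z$ and $z'$ tends to $(e^{\theta(x\wedge x')}-1)(e^{\theta(y\wedge y')}-1)$, and the Lindeberg theorem gives the claim. $\square$

### A.2 Proof of Theorem 2

We treat $\mathcal K_\tau$. For $\mathcal K$, delete all terms involving $\tau$.

Let $\mathcal H$ be the Hilbert space of functions $f(x,y)=\int_0^x\int_0^y\dot f$ with $\|f\|^2:=\int\dot f^2e^{-\rho}dz<\infty$. Its elements are continuous, and its reproducing kernel is
$$(e^{x\wedge x'}-1)(e^{y\wedge y'}-1)=\Omega(z\wedge z').$$
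The kernel is positive definite because indicators of distinct rectangles $(0,x]\times(0,y]$ are linearly independent. Thus $\mathcal{AV}(K)$ is the squared norm of the functional $L_Kf:=\sum_jK_jf(z_j)/c(z_j)$.

Let $\mathcal F$ be the set of all functions
$$c(z)\{\log\rho+b_0(w)+b_1(w)\rho^\tau\},$$
and let $I^*:=\inf\{\|f\|^2:f\in\mathcal F\cap\mathcal H\}$. Under $\mathcal K_\tau$ we have $L_Kf=1$ on $\mathcal F$, so $\mathcal{AV}(K)\ge1/I^*$.

*Step 1: the grids approach $1/I^*$.* By generalized least squares, the smallest variance on $Z_J$ is $1/I^{(J)}$, where $I^{(J)}$ is the minimum of $\mathbf f^\top\Sigma^{-1}\mathbf f$ over the vectors $\mathbf f=(f(z_j)/c(z_j))_j$, $f\in\mathcal F$. By the formula for minimum norm interpolation,
$$I^{(J)}=\min\{\|f\|^2:\ f\in\mathcal H\text{ agrees on }Z_J\text{ with a member of }\mathcal F\}.$$
These numbers increase to a limit $I^{(\infty)}\le I^*$.

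Suppose that $I^{(\infty)}$ is finite. A subsequence of the minimizers converges weakly, hence pointwise, to some $f$ with $\|f\|^2\le I^{(\infty)}$. On any ray, $b_0(w)$ and $b_1(w)$ are fixed affine functions of the values of $f/c$ at $\rho=1$ and $\rho=2$. The relation defining $\mathcal F$ therefore passes to the limit at all dyadic $(w,\rho)$. It extends to all points by the continuity of $f$ and $c$. So $f\in\mathcal F$ and $I^{(\infty)}=I^*$.

*Step 2: $I^*=I_\tau$.* Let $f=c\log\rho+f_0+f_1\in\mathcal F\cap\mathcal H$, where $f_0$ and $f_1$ are homogeneous of orders $\alpha$ and $\alpha+\tau$. For $0<a<1$, the operator $T_af(z):=a^{-\alpha}f(az)$ maps $\mathcal H$ into itself, and
$$(T_a-1)f=c\log a+(a^\tau-1)f_1,\qquad(T_a-a^\tau)(T_a-1)f=(1-a^\tau)\,c\log a.$$
Hence $c$ and $f_1$ belong to $\mathcal H$. Their densities are homogeneous almost everywhere, so $c$ has a square integrable angular density $h$. In particular, $I^*=\infty$ if there is no such density.

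Since $T_a(f-f_1)=f-f_1+c\log a$, the density of $f$ has the form
$$\dot f=\rho^{\alpha-2}\{h(w)\log\rho+h_0(w)+h_1(w)\rho^\tau\}.$$
Conversely, by a change of scale, every such density with square integrable $h_0$ and $h_1$ gives a member of $\mathcal F\cap\mathcal H$.

As $dz=\rho\,d\rho\,dw$,
$$\|f\|^2=\Gamma(\kappa)\int_0^1\mathbb E\{h(w)\log G+h_0(w)+h_1(w)G^\tau\}^2\,dw,$$
where $G$ has the gamma distribution with shape $\kappa$. For each $w$, the minimum of the integrand is $h(w)^2$ times the residual variance of the linear regression of $\log G$ on $G^\tau$. Now
$$\operatorname{Var}\log G=\psi'(\kappa),\qquad \mathbb EG^\tau=\frac{\Gamma(\kappa+\tau)}{\Gamma(\kappa)},\qquad\operatorname{Cov}(\log G,G^\tau)=\{\psi(\kappa+\tau)-\psi(\kappa)\}\,\mathbb EG^\tau.$$
This gives (5). The minimizer $f^*$ has density
$$\dot f^*=\rho^{\alpha-2}h(w)\ell(\rho),\qquad\ell(\rho):=\log\rho+\beta_0+\beta_1\rho^\tau, \tag{12}$$
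for constants $\beta_0$ and $\beta_1$. $\square$

### A.3 The likelihood of a block maximum

Let $S:=(0,1/4]^2$. Call a function $g\ge0$ on $S$ *admissible* if $g_1(u):=\int_0^{1/4}g(u,v)\,dv$ and $g_2(v):=\int_0^{1/4}g(u,v)\,du$ are at most $1/2$. Extend it to the unit square by
$$\gamma(u,v):=\begin{cases}g(u,v),&(u,v)\in S,\\ \frac43\{1-g_1(u)\},&u\le1/4<v,\\ \frac43\{1-g_2(v)\},&v\le1/4<u,\\ \frac89+\frac{16}9\int_Sg,&u,v>1/4.\end{cases}$$
Direct integration shows that $\gamma$ is a copula density. Outside $S$ it lies in $[2/3,4/3]$.

Put $\bar Q:=1-u-v+Q$, $\bar Q_1:=\int_v^1\gamma(u,\cdot)$ and $\bar Q_2:=\int_u^1\gamma(\cdot,v)$. The two minima of a block come either from one observation or from two, a distinction also used by Stephenson & Tawn (2005). So $(U^*,V^*)$ has density
$$f=r\bar Q^{r-1}\gamma+r(r-1)\bar Q^{r-2}\bar Q_1\bar Q_2, \tag{13}$$
which is positive on $(0,1)^2$ if $r\ge2$.

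The following inequality underlies all our lower bounds. The term $r-1$ in its denominator is the price of observing only maxima.

**Lemma 2** *Let $r\ge2$, and let $f$ and $\tilde f$ correspond to admissible functions $g$ and $\tilde g$. For an absolute constant $C$,*
$$\int\left(\sqrt{\tilde f}-\sqrt f\right)^2\le Cr\int_S\frac{(\tilde g-g)^2}{g+\tilde g+r-1}\,e^{-r(u+v)/4}\,du\,dv.$$

*Proof.* Put $d:=\tilde g-g$, extended by zero outside $S$, and $g_\lambda:=g+\lambda d$ for $0\le\lambda\le1$. All quantities below refer to $g_\lambda$, and $\partial$ is the derivative in $\lambda$. Define
$$E:=\int_0^u\!\!\int_0^v|d|,\qquad E_1:=\int_0^v|d(u,\cdot)|,\qquad E_2:=\int_0^u|d(\cdot,v)|.$$
We use three observations.

- On $S$, the functions $\bar Q,\bar Q_1,\bar Q_2$ are at least $1/2$, and their derivatives in $\lambda$ are bounded in absolute value by $E,E_1,E_2$.
- For $u\le1/4<v$, we have $\bar Q_1=(1-v)\gamma$ and $\bar Q=(1-v)\bar Q_2$. Here $\gamma,\bar Q_2\ge2/3$, $|\partial\gamma|\le\frac43E_1$ and $|\partial\bar Q_2|\le\frac43E$. The other strip is symmetric.
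- For $u,v>1/4$, the functions $\bar Q,\bar Q_1,\bar Q_2$ are fixed multiples of $\gamma\ge8/9$, and $|\partial\gamma|\le\frac{16}9E$.

Differentiating (13) therefore gives
$$|\partial f|\le r\bar Q^{r-1}|d|+Cf\,(rE+E_1+E_2).$$
On $S$ we have $f\ge\frac r4\bar Q^{r-1}(g_\lambda+r-1)$. Everywhere $\bar Q\le1-\max(u,v)$, so $\bar Q^{r-2}\le e^2e^{-r(u+v)/2}$. Consequently
$$\frac{(\partial f)^2}f\le C\,\frac{r\,d^2\,e^{-r(u+v)/2}}{g_\lambda+r-1}+Cf\,(r^2E^2+E_1^2+E_2^2), \tag{14}$$
where the first term is zero outside $S$.

Put
$$\Xi(u):=\int_0^{1/4}\frac{d(u,v)^2e^{-rv/4}}{g_\lambda(u,v)+r-1}\,dv,\qquad\Xi_\lambda:=\int_0^{1/4}\Xi(u)e^{-ru/4}\,du,$$
with $\Xi(u):=0$ for $u>1/4$. The Cauchy–Schwarz inequality and admissibility give
$$r^2E^2\le r\,\Xi_\lambda\,e^{r(u+v)/4}(ru+r^2uv),\qquad E_1^2\le\Xi(u)\,e^{rv/4}(1+rv).$$
Each of $rU^*$ and $rV^*$ is stochastically smaller than a standard exponential variable, and $e^{(x+y)/4}(x+xy)\le C(e^{3x/4}+e^{3y/4})$. Hence $\int fr^2E^2\le Cr\,\Xi_\lambda$.

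Next, $\int_v^1f(u,\cdot)=r\bar Q_1\bar Q^{r-1}\le Cre^{-r(u+v)/2}$. Integration by parts gives
$$\int_0^1f(u,v)\,e^{rv/4}(1+rv)\,dv\le Cre^{-ru/2}.$$
Hence $\int fE_1^2\le Cr\,\Xi_\lambda$, and by symmetry the same holds for $E_2$.

We have shown that $\int(\partial f)^2/f\le Cr\,\Xi_\lambda$. By Minkowski's inequality, the $L^2$ distance between $\sqrt{\tilde f}$ and $\sqrt f$ is at most $C\int_0^1(r\,\Xi_\lambda)^{1/2}d\lambda$. The lemma follows, because $g_\lambda+r-1\ge\min(\lambda,1-\lambda)(g+\tilde g+r-1)$ and $\min(\lambda,1-\lambda)^{-1/2}$ is integrable. $\square$

### A.4 Proof of Theorem 3

*Step 1: construction.* Put $\omega:=(\alpha-1)/2$ and $\delta:=\zeta/(\sqrt n\chi)$. Let $L\to\infty$ so slowly that $L\le r/4$, $\chi L^\alpha\to0$ and $L^\tau/(\sqrt n\chi)\to0$. With $z=(ru,rv)$ and $\ell$ from (12), define on $S$
$$g_\zeta(u,v):=r\chi\,\rho^{\alpha-2}\min\{h(w),L\}\,\mathbf 1\{\rho\le L\}\exp\{\delta\,\ell(\rho\wedge L)\}. \tag{15}$$
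For large $n$ the exponential factor is at most $2\max(1,\rho^{-\omega/2})$. The row and column integrals of $g_\zeta$ are then $O(\chi L^\alpha)$, so $g_\zeta$ is admissible. Let $Q_{n,\zeta}$ be its copula. The behavior of (15) at the origin shows that the tail order is $\alpha+\delta$.

If $h$ is bounded and $\chi=ar^{1-\alpha}$, we omit the indicator in (15). Then for large $n$,
$$g_0=a(u+v)^{\alpha-2}h(w),\qquad g_\zeta\le2a\|h\|_\infty(u+v)^{\omega-1},$$
and these functions are admissible for small $a$. The rest of the proof covers both constructions.

Let $c_n$ have angular density $\min(h,L)$, so that $c_n\to c$. By dominated convergence, locally uniformly along rays,
$$rQ_{n,\zeta}(z/r)=\chi\{c_n(z)+\delta f^*(z)+o(\delta)\}.$$
Since $f^*\in\mathcal F$, taking logarithms gives (4). This proves (i).

*Step 2: differentiability in quadratic mean.* Consider the linear path from $g_0$ to $g_\zeta$, as in Lemma 2. Rescale by setting $f^r(z):=r^{-2}f(z/r)$ and $d^r(z):=r^{-1}d(z/r)$, extended by zero to $(0,\infty)^2$. Then $\sqrt n\,d^r\to\zeta\dot f^*$ almost everywhere, and
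$$\sqrt n\,|d^r|\le d^*:=C\rho^{\alpha-2}h(w)(\rho^{-\omega}+\rho^\tau),\qquad\int d^{*2}e^{-\rho/4}dz<\infty.$$
At the point $z/r$, uniformly in $\lambda$, we have $\bar Q^r\to e^{-\rho}$, $\bar Q_1\to1$, $\bar Q_2\to1$ and $\gamma/r\to0$. So (13) gives, for almost every $z$,
$$f^r\to e^{-\rho},\qquad\sqrt n\,\partial f^r\to\zeta\varphi e^{-\rho},\qquad\varphi:=(1-\mathcal J_x)(1-\mathcal J_y)\dot f^*,$$
where $\mathcal J_x$ and $\mathcal J_y$ denote integration from zero in one variable. Integration by parts shows that $1-\mathcal J_x$ is an isometry of $L^2(e^{-x}dx)$. Hence
$$\int\varphi^2e^{-\rho}dz=\|f^*\|^2=I_\tau.$$

To obtain a majorant, note that $f^r\le Ce^{-\rho/2}(\rho^{-1}+\rho^\alpha)$. Let $j_1(x)$ and $j_2(y)$ be the two marginal integrals of $d^{*2}e^{-\rho/4}$. Both are integrable. By the Cauchy–Schwarz inequality,
$$n(r^2E^2+E_1^2+E_2^2)(z/r)\le C\rho(1+\rho)e^{\rho/4}\{1+j_1(x)+j_2(y)\}.$$
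Thus (14) gives
$$n(\partial f^r)^2/f^r\le Cd^{*2}e^{-\rho/2}+C(1+\rho)^{\alpha+2}e^{-\rho/4}\{1+j_1(x)+j_2(y)\}.$$
The right-hand side is integrable and depends on neither $n$ nor $\lambda$. Write $f_0^r$ and $f^r_\zeta$ for the densities at the two ends of the path. Integrating over $\lambda$, we obtain
$$\sqrt n\left(\sqrt{f_\zeta^r}-\sqrt{f_0^r}\right)\to\tfrac12\zeta\varphi e^{-\rho/2} \tag{16}$$
almost everywhere, with a square integrable majorant.

*Step 3: local asymptotic normality.* Let $W_{i,\zeta}$ be $2\{(f_\zeta^r/f_0^r)^{1/2}-1\}$ evaluated at $(rU_i^*,rV_i^*)$. Under $\mathbb P_{n,0}$, (16) and dominated convergence give
$$n\,\mathbb EW_{1,\zeta}^2\to\zeta^2I_\tau,\qquad n\,\mathbb EW_{1,\zeta}=-\tfrac n4\,\mathbb EW_{1,\zeta}^2,\qquad n\,\mathbb E(W_{1,\zeta}-\zeta W_{1,1})^2\to0,$$
together with the Lindeberg condition. The log-likelihood ratio is therefore
$$2\sum_i\log(1+W_{i,\zeta}/2)=\sum_iW_{i,\zeta}-\tfrac14\sum_iW_{i,\zeta}^2+o_{\mathbb P}(1)=\zeta S_n-\tfrac12\zeta^2I_\tau+o_{\mathbb P}(1),$$
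where $S_n:=\sum_i(W_{i,1}-\mathbb EW_{i,1})\xrightarrow d\mathcal N(0,I_\tau)$.

For such a family, the Hájek–Le Cam theorem bounds the local minimax risk for estimating $\zeta$ from below by the expected loss of an $\mathcal N(0,1/I_\tau)$ variable, for every loss with closed, convex and symmetric sublevel sets (van der Vaart & Wellner, 1996, Theorem 3.11.5). The loss $\mathbf 1\{|\cdot|>x\}$ gives (ii).

For the statement with $I$, use the minimizer for Condition $\mathcal K$, which has $\beta_1=0$. $\square$

### A.5 Proofs of Theorem 4 and Proposition 1(b)

Write $\varepsilon=\varepsilon_n$, $T:=\varepsilon^{1/\tau}$, $t:=\min(1/r,T)$ and
$$m_0:=\min\{nrt^{\alpha_0},\,nt^{2\alpha_0-2}\}.$$
By (6), each of the three numbers
$$\varepsilon^2nrT^{\alpha_0},\qquad\varepsilon^2nT^{2\alpha_0-2},\qquad\varepsilon^2nr^{2-2\alpha_0}$$
is at least one, and one of them equals one. Since $t\le T$ and $t\le1/r$, it follows that $\varepsilon^2m_0\le1$. Considering $t=T$ and $t=1/r$ separately, and using $r^{1-\alpha_0}\ge r^{2-2\alpha_0}$, gives the reverse inequality. So
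$$\varepsilon^2m_0=1. \tag{17}$$

**Proof of Theorem 4(a).** It suffices to show that the error is $O_{\mathbb P}(\varepsilon)$ along every sequence $Q_n\in\mathcal P$. For large $n$ we have $q(t)\ge At^{\alpha_0}/2$, so $m\ge m_0/C$ by (3). By the definition of $\mathcal P$, Lemma 1 applies at $(1,1)$ and $(1/2,1/2)$ with $\delta_n=s+t^\tau$. Also $s\le m^{-1/2}$ and $q(t)/q(t/2)=2^\alpha\{1+O(t^\tau)\}$. By (9) and (17),
$$\hat\alpha_t(K^\circ)-\alpha=O_{\mathbb P}(m_0^{-1/2}+t^\tau)=O_{\mathbb P}(\varepsilon).\qquad\square$$

**Proof of Theorem 4(b).** As in Hall & Welsh (1984), we alter the exponent below a threshold. Put $\mu:=\max(u,v)$, $\omega:=(\alpha_0-1)/2$, $a:=\omega/(2+2\omega)$, $A_0:=a/\alpha_0$ and $\delta:=2c_0\varepsilon$. Define
$$g:=a\mu^{\alpha_0-2},\qquad\tilde g:=g\cdot\{(\mu\wedge T)/t\}^{-\delta}.$$
For large $n$ both functions are at most $a\mu^{\omega-1}$, whose row and column integrals are at most $a(1+1/\omega)=1/2$. So both are admissible.

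The first copula has $q(x)=2ax^{\alpha_0}/\alpha_0$ for $x\le1/4$, and lies in $\mathcal P$. For the second, put $\tilde a:=2at^\delta/(\alpha_0-\delta)$. Since $\varepsilon\log r\to0$, we have $t^\delta\to1$, and so $\tilde a\ge A_0$ eventually. The ratio $\tilde q(x)/(\tilde ax^{\alpha_0-\delta})$ equals one for $x\le T$. For $T<x\le1/4$ it lies between one and
$$(x/T)^\delta\le1+(\delta/\tau)(x/T)^\tau=1+(2c_0/\tau)x^\tau,$$
where we used $\delta\le\tau$. If $2c_0\le B\tau$, the second copula therefore lies in $\mathcal P$, with tail order $\alpha_0-\delta$.

Next,
$$|\tilde g-g|\le\delta g\,|\log(\mu/t)|\max\{1,(t/\mu)^\delta\}.$$
If $t=T$, the difference vanishes for $\mu>t$. If $t=1/r$, then $e^{-r(u+v)/4}\le e^{-\mu/(4t)}$. In both cases, for large $n$,
$$(\tilde g-g)^2e^{-r(u+v)/4}\le C\delta^2g^2\phi(\mu/t),\qquad\phi(x):=(\log x)^2\max(1,x^{-\omega})\,e^{-x/4}.$$

Apply Lemma 2, bounding the denominator from below once by $g$ and once by $r/2$. Both $x^{\alpha_0-1}\phi(x)$ and $x^{2\alpha_0-3}\phi(x)$ are integrable on $(0,\infty)$. By (17),
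$$n\int\left(\sqrt{\tilde f}-\sqrt f\right)^2\le C\delta^2m_0=4Cc_0^2.$$
The total variation distance between the two samples is at most the square root of the left-hand side, and so is at most $1/3$ for small $c_0$. The two tail orders differ by $2c_0\varepsilon$. Hence under one of the two copulas, any estimator errs by at least $c_0\varepsilon$ with probability at least $1/3$. $\square$

**Proof of Proposition 1(b).** Take $g=a\mu^{\alpha-2}$ and $\tilde g=a\mu^{\alpha'-2}\le g$, with $a$ small enough for admissibility. The assumption implies $r\to\infty$. By Lemma 2,
$$\int\left(\sqrt{\tilde f}-\sqrt f\right)^2\le C\int_Sg^2e^{-r\mu/4}\le Cr^{2-2\alpha}\le C/n.$$
The Hellinger affinity of the two samples is thus bounded away from zero. No test can then have both error probabilities tending to zero, whereas a consistent estimator would provide one. $\square$

### A.6 Proof of Proposition 2

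We use a quantitative form of the classical argument for finitely dependent sequences (Newell, 1964). Let $u,v=O(t)$ with $t\to0$. Let the events $A_i$ be $\{U_i\le u\}$, or $\{V_i\le v\}$, or the unions of the two. Let $N_j$ be the probability that none of $A_1,\dots,A_j$ occurs, with $N_j=1$ for $j\le0$. Put $\xi:=N_l-N_{l+1}=O(t)$.

For $j>l$, consider the following two independent events:

- $A_j$ occurs, but none of $A_{j-l},\dots,A_{j-1}$ does;
- none of $A_1,\dots,A_{j-2l-1}$ occurs.

Their intersection contains the event that $A_j$ is the first to occur. The difference is contained in $A_j\cap\bigcup_{j-2l\le i<j-l}A_i$, which has probability $O(t^2)$. Also $N_{j-2l-1}-N_{j-1}=O(t)$. Hence $N_j=(1-\xi)N_{j-1}+O(t^2)$, uniformly in $j$. For $j>l$ with $jt=O(1)$, iteration gives
$$-\log N_j=1-N_l+(j-l)\xi+O(jt^2). \tag{18}$$

Let $H$ now be the joint survival function of the block minima of the stationary sequence, and define $\Lambda$ by the first expression in (11). Applying (18) to the three choices of $A_i$, inclusion-exclusion gives
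$$\Lambda=Q^{(l)}+(r-l)(Q^{(l+1)}-Q^{(l)})+O(1/r),$$
uniformly for $u,v=O(1/r)$.

Let $c^{(j)}$ be the limits in (ii). They are monotone and homogeneous of order $\alpha$. So they are continuous, and the convergence is locally uniform. Since $\alpha<2$, we have $1/r=o\{rq^*(1/r)\}$, and hence, locally uniformly,
$$\frac{\Lambda(z/r)}{rq^*(1/r)}\to c^*(z):=c^{(l+1)}(z)-c^{(l)}(z)\ge0.$$

The limit is positive. If $c^*(z)=0$, then (18) with $j=3l+2$ gives $Q^{(3l+2)}(tz)/q^*(t)\to c^{(l+1)}(z)>0$. But a window of length $3l+2$ contains two independent windows of length $l+1$, so $Q^{(3l+2)}\ge2Q^{(l+1)}-(Q^{(l+1)})^2$. This is a contradiction.

For $r\ge l$, the even blocks are independent, and so are the odd ones. Thus $\sup|H_n-H|=O_{\mathbb P}(n^{-1/2})$. Ties can occur only between adjacent blocks, so they change the empirical proportions by $O(1/n)$.

By (18) and (iii), $H(x/r,0)\to e^{-\theta_Xx}$ and $H(0,y/r)\to e^{-\theta_Yy}$. The order statistics $\hat u$ and $\hat v$ that correspond to the rank thresholds in $\hat\Lambda(z)$ therefore satisfy $(r\hat u,r\hat v)\xrightarrow{\mathbb P}(x/\theta_X,y/\theta_Y)$. Moreover $\hat\Lambda(z)=\Lambda(\hat u,\hat v)+O_{\mathbb P}(n^{-1/2})$. Hence
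$$\frac{\hat\Lambda(z)}{rq^*(1/r)}\xrightarrow{\mathbb P}c^*(x/\theta_X,y/\theta_Y).$$
This limit is positive and homogeneous of order $\alpha$, and Condition $\mathcal K$ completes the proof. $\square$
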